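# The Offline Cost of Policy Extraction with Exogenous Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider planning with a simulator in discounted Markov decision processes where an independent context arrives before every action and affects both the reward and the transition. A learner makes $n$ simulator calls in advance and $m$ more for each decision. With $S$ states, $A$ actions and effective horizon $H$, Pla, Richard, Abeille and Perchet showed that $n=\widetilde O(S^2AH^4/\epsilon^2)$ suffices for an $\epsilon$-optimal policy, however many contexts there are. They left the optimal offline budget open. We show that it is
$$
\widetilde\Theta\big(SAH^3\min\{S,\sqrt H\}/\epsilon^2\big),
$$
unless each decision is allowed as many calls as the whole offline share of one state. The tabular rate $SAH^3/\epsilon^2$ is therefore unattainable. The cost is quadratic in $S$ for small systems and has horizon exponent $7/2$ for large ones. Both bounds are proved in the marginal MDP of Kallus and Zhou, where the cost is governed by the absolute variation of the value process. The upper bound also holds for value estimation, whose optimal rate we do not determine.

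## 1 Introduction

Many sequential decision problems have a small controlled state and a large stream of outside information. A seller tracks inventory and sees one customer at a time. A dispatcher tracks vehicles and sees one request at a time. Treating each arrival as part of the state gives a tabular problem of unbounded size. When arrivals are independent, however, the future depends on the current arrival only through the next controlled state.

Kallus and Zhou [9] used this structure for off-policy learning. They average the arrival out and obtain a *marginal MDP* on the controlled states, whose actions are entire decision rules. An expectation over one arrival is then estimated from a population of arrivals, and that population serves every step of dynamic programming.

We apply this idea to a question they do not consider: how much simulation is needed to plan when nothing is assumed about how transitions depend on the context? Most contexts met in deployment will be new, so some simulation must happen at decision time. Pla et al. [14] formalized this with an offline budget and a per-query budget. They obtained matching bounds for known transitions and for policy evaluation. For optimization with unknown transitions, they state that the optimal offline complexity remains open.

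We settle this question for policy extraction, up to logarithmic factors. Put $L=\min\{S,\sqrt H\}$.

| Policy extraction | Offline budget $n$ | Query budget $m$ |
|---|---|---|
| Upper bound of [14] | $\widetilde O(S^2AH^4/\epsilon^2)$ | $\widetilde O(AH^3/\epsilon^2)$ |
| Theorem 1 | $\widetilde O(SAH^3L/\epsilon^2)$ | $\widetilde O(AH^3/\epsilon^2)$ |
| Theorem 2 | $\Omega(SAH^3L/\epsilon^2)$, unless $m=\Omega(AH^3L/\epsilon^2)$ | $\Omega(AH^3/\epsilon^2)$ |

Theorem 1 improves the offline budget by a factor $\max\{H,S\sqrt H\}$, for both policy extraction and optimal-value estimation. Theorem 2 shows that the remaining factor $L$ over the tabular rate is necessary for policy extraction.

## 2 Problem setup: planning with exogenous contexts

The state space $\mathcal S$ has $S$ elements and the action space $\mathcal A$ has $A$. The context space $\mathcal X$ is finite but arbitrarily large. Rewards $r(s,x,a)\in[0,1]$ are known. The discount factor is $\gamma\in[1/2,1)$, and $H=(1-\gamma)^{-1}$.

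**Assumption 1 (Exogenous contexts).** After action $a$ at the pair $(s,x)$, the next pair has law $P(s'\mid s,x,a)\,\mu(x')$.

**Assumption 2 (Simulator access).** Both $P$ and $\mu$ are unknown. One call returns either a draw from $\mu$ or a draw from $P(\cdot\mid s,x,a)$ at a chosen triple.

A policy is a map $\pi:\mathcal S\times\mathcal X\to\mathcal A$. Its discounted value is $V^\pi(s,x)$. An optimal policy is $\pi^*$, with value $V^*$.

**Definition 1 (Budgets and tasks [14]).** An $(n,m)$-learner makes at most $n$ calls offline. It answers a query $(s,x)$ using its offline output and at most $m$ new calls. Samples are not shared between queries.

- In *best-policy extraction* (BPE), the answer is an action, and it is repeated if the pair is queried again. The answers define a policy $\hat\pi$. For each fixed $(s,x)$ we require $V^*(s,x)-V^{\hat\pi}(s,x)\le\epsilon$ with probability at least $1-\delta$.
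- In *best-value estimation* (BVE), the answer must be within $\epsilon$ of $V^*(s,x)$ with probability at least $1-\delta$.

Budgets may depend on $S,A,H,\epsilon,\delta$, but not on $|\mathcal X|$.

**Example 1 (Dispatch).** The state is a fleet configuration, the context is a trip request, and the action assigns a vehicle. A traffic simulator samples the next configuration. Offline calls are used to value configurations. Query calls are used to compare assignments for the request at hand.

**Scope of the model.** Assumption 1 is the exogenous-context assumption of [9]. We do not impose their second assumption, that an individual's response is independent of the state. We also use no policy class and no smoothness in the context.

## 3 Related work

**Planning with a generative model.** Without contexts, the minimax rate is $\widetilde\Theta(SAH^3/\epsilon^2)$ [1, 2, 16]. It rests on a bound for the total variance of the value process. Our outer loop is the monotone, variance-reduced value iteration of Sidford et al. [16]. The leave-one-out argument of [1] does not apply directly, because our empirical backup is not the Bellman operator of an MDP.

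**Exogenous inputs.** Regret bounds are known for exogenous inputs with known controlled dynamics [10, 17] and for lookahead information [12]. The closest work is [14]. Besides the upper bound above, it proves $m=\Omega(H^3/\epsilon^2)$ for BPE with two actions, and $n+m=\Omega(H^3/\epsilon^2)$ for both tasks. We follow it in using multilevel Monte Carlo [8], Bellman subsolutions and optimistic action selection at query time. Its estimator has a worst-case variance bound and is made uniform over all value vectors. These two features account for the extra factors $H$ and $S$.

**Statistical tools.** Our confidence bound is of Catoni type [4], in the logarithmic form of [15]. To reuse data we apply the stable median of Feldman and Steinke [7]. It builds on the exponential mechanism [11], advanced composition [6], and the link between privacy and generalization [3, 5]. Proposition 1 adapts two classical martingale estimates: the square-root bound on variation [13] and the convexity argument behind Tanaka's formula. We prove the versions we need.

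## 4 Estimation and learning in the marginal MDP

**Marginal MDP construction.** For $v\in[0,H]^{\mathcal S}$ and $X\sim\mu$, define
$$
q_v(s,x,a)=r(s,x,a)+\gamma\sum_{s'}P(s'\mid s,x,a)v(s'),
$$
$$
T^\pi v(s)=\mathbb E\,q_v(s,X,\pi(s,X)),\qquad Tv(s)=\mathbb E\max_a q_v(s,X,a).
$$
These are the Bellman operators of the marginal MDP, and they are monotone $\gamma$-contractions. Averaging the Bellman equations over $X$ shows that their fixed points are $v^\pi(s)=\mathbb EV^\pi(s,X)$ and $v^*(s)=\mathbb EV^*(s,X)$. Moreover,
$$
V^\pi(s,x)=q_{v^\pi}(s,x,\pi(s,x)),\qquad V^*(s,x)=\max_aq_{v^*}(s,x,a).
$$

Call $v\in[0,H]^{\mathcal S}$ a *$u$-certificate* if $v\le Tv$ and $v\ge v^*-u$. Every certificate satisfies $v\le v^*$.

**Variation of the value process.** For $g\ge0$, write
$$
\langle g\rangle_\pi=\max_{s_0}\mathbb E^\pi\sum_{t\ge0}\gamma^t g(s_t).
$$
The *residual* of a transition is $U=r(s,x,a)+\gamma v(s')-v(s)$. It lies in $[-H,H]$.

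**Proposition 1 (Quadratic and absolute variation).** Suppose $v\in[0,H]^{\mathcal S}$ and $v\le T^\pi v+d$ with $d\ge0$. Let $\sigma^2(s)=\mathbb EU^2$ and $w(s)=\mathbb E|U|$ for one step of $\pi$ from $s$, averaged over the context. Then
$$
\langle\sigma^2\rangle_\pi\le7H^2+4H\langle d\rangle_\pi .
$$
If $d=0$, then also $\langle w\rangle_\pi\le6HL$.

We write $\sigma_*^2$ and $w_*$ for these quantities at $(v^*,\pi^*)$.

**Parameters.** Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and let $\iota=\lceil C_0\log(SAH/(\epsilon\delta))\rceil$. Let $M$ and $N$ be the least powers of two with
$$
M\ge H,\qquad N\ge C_1\iota^5H^3/\epsilon^2 .
$$
Here $C_1$ is a large absolute constant. We then take $C_0$ large enough that $\delta_0:=2^{-\iota}\le(\delta/(SAN))^{10}$. Other constants, written $C$ or $C_2$, depend on neither. Values are stored on the grid $\Gamma=N^{-1}\mathbb Z\cap[0,H]$.

**Estimation from a population of arrivals.** For numbers $Z_1,\dots,Z_\nu\ge-b$, set
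$$
\operatorname{LCB}_b(Z_1,\dots,Z_\nu)=\max_{\lambda\in\{2^{-j}/(2b)\,:\,0\le j\le\iota\}}\frac{\sum_i\log(1+\lambda Z_i)-\iota}{\nu\lambda}.
$$
This function is nondecreasing in each argument, $2$-Lipschitz in the supremum norm, and at most the sample mean.

A *record of size $\nu$* at $s$ consists of one context $X\sim\mu$ and $\nu$ successors for each action. Sizes are powers of two. With $U_{a,i}$ the residuals of $v$ in the record, define
$$
G_\nu(v)=\max\Big\{-H,\ \max_a\ \max_{\nu'\in\{1,2,4,\dots,\nu\}}\operatorname{LCB}_H(U_{a,1},\dots,U_{a,\nu'})\Big\}\in[-H,H].
$$
We compute $G_{\nu/2}$ from the first half of the same record, so $G_{\nu/2}\le G_\nu$. Put $\tau_\nu=H\iota/\nu$ and
$$
F_\nu=G_\nu\,\mathbb I\{|G_\nu|>17\tau_\nu\}\quad(\nu<M),\qquad F_M=G_M .
$$
Note that $F_1=0$.

Given a reference $u$-certificate $v_0$, we estimate $\mathbb EG_N(v)$ in three parts. Every term below uses its own independent records, and sums run over powers of two.

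1. The **anchor** is the sum over $2\le\nu\le M$ of $\operatorname{LCB}_{2H}$ applied to $\lceil NL/\nu\rceil$ copies of $F_\nu(v_0)-F_{\nu/2}(v_0)$.
2. The **shift** is $\operatorname{LCB}_{2u}$ applied to $N/M$ copies of $G_M(v)-G_M(v_0)$, each clipped to $[-2u,2u]$.
3. The **refinement** is the sum over $2M\le\nu\le N$ of $\operatorname{LCB}_{1/N}$ applied to $N/\nu$ copies of $G_\nu(v)-G_{\nu/2}(v)$.

The records for parts 2 and 3 form a *block* $D$. The block's *proposal* $f_s(v,D)$ is
$$
v(s)+\text{anchor}+\text{shift}+\text{refinement}-1/N,
$$
clipped to $[v(s),H]$ and rounded down to $\Gamma$. An anchor costs $O(\iota ANL)$ calls and a block costs $O(\iota AN)$.

**Proposition 2 (One backup).** Let $u\in(\epsilon/4,H]$ and let $v_0\in\Gamma^{\mathcal S}$ be a $u$-certificate. For a suitable absolute constant $C_2$, put
$$
\rho(s)=\sqrt{\frac{\sigma_*^2(s)+Hw_*(s)/L+H(1+u^2)}{N}},\qquad e(s)=C_2\iota^{5/2}\rho(s).
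$$
With probability at least $1-\iota\delta_0$, the anchor at $s$ has the following property. For each fixed $u$-certificate $v\ge v_0$ in $\Gamma^{\mathcal S}$, a fresh block satisfies
$$
\max\{v(s),\,T^{\pi^*}v(s)-e(s)\}\le f_s(v,D)\le Tv(s) \tag{1}
$$
with probability at least $9/10$.

**Reusing the population.** Fresh blocks at every iteration would cost another factor $H$. We instead draw $B=\lceil200L\iota^{3/2}\rceil$ blocks and use them for $J=\lceil2H\rceil$ iterations. They are combined as follows.

- If $S\le\sqrt H$, return a median of the $B$ proposals.
- Otherwise, let $c(y)$ be the smaller of the number of proposals that are at least $y$ and the number that are at most $y$. Return $y\in\Gamma$ with probability proportional to $\exp(\theta c(y))$, where $\theta=1/(8\sqrt{J\iota})$.

For a fixed anchor, call an answer $y$ at $v$ *central* if both $\Pr_D(f_s(v,D)\ge y)$ and $\Pr_D(f_s(v,D)\le y)$ exceed $1/10$. A central answer lies in every interval that contains the proposal with probability at least $9/10$.

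**Proposition 3 (Adaptive reuse).** Let $J$ vectors in $\Gamma^{\mathcal S}$ be chosen in turn, using earlier answers and randomness independent of the blocks. With probability at least $1-22\delta_0$, all $J$ answers are central.

**Policy learning.** The anchor is computed once per phase, and only the cheaper blocks are replicated. The two factors of $L$ therefore add rather than multiply.

> **Algorithm 1: Value iteration in the marginal MDP**
>
> 1. Set $v=0$ and $u=H$.
> 2. While $u>\epsilon/4$:
>    - Set $v_0=v$. At each state, compute a fresh anchor and draw $B$ fresh blocks.
>    - For $j=0,\dots,J-1$ and each $s$, let $v_{j+1}(s)$ be the combined answer at $v_j$.
>    - Set $v=v_J$ and halve $u$.
> 3. On a BPE query $(s,x)$, draw $N$ successors per action. Return an action maximizing $-\operatorname{LCB}_H(-U_{a,1},\dots,-U_{a,N})$.
> 4. On a BVE query, draw $\lceil2\iota H^2/\epsilon^2\rceil$ successors per action. Return the largest empirical value of $q_v(s,x,a)$.

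## 5 Analysis

**Sample complexity.** We begin with the guarantee for Algorithm 1.

**Theorem 1 (Upper bound).** Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Algorithm 1 makes
$$
n=O\big(\iota^9SAH^3L/\epsilon^2\big)
$$
offline calls and returns an $(\epsilon/4)$-certificate with probability at least $1-\delta/2$. It solves BPE with $m=O(\iota^5AH^3/\epsilon^2)$ and BVE with $m=O(\iota AH^2/\epsilon^2)$.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ such that the following holds. Let $S,H\ge16$, $A\ge2$ and $0<\epsilon\le cL$. Every $(n,m)$-learner that solves BPE with $\delta\le1/20$ on all finite context spaces satisfies
$$
\text{(a)}\quad\frac nS+m\ge c\,\frac{AH^3L}{\epsilon^2},\qquad\qquad\text{(b)}\quad m\ge c\,\frac{AH^3}{\epsilon^2}.
$$
This holds even if $\mu$ is known.

**Corollary 3 (Optimal budgets).** In the common range of the two theorems, the least achievable $n/S+m$ for BPE is $\widetilde\Theta(AH^3L/\epsilon^2)$. The least achievable $m$ is $\widetilde\Theta(AH^3/\epsilon^2)$. Algorithm 1 attains both. The number of calls needed to compute an $\epsilon$-certificate is $\widetilde\Theta(SAH^3L/\epsilon^2)$.

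Once $L$ exceeds a polylogarithmic factor, the query budgets of [14] and of Algorithm 1 are below half the right side of (a). At those budgets the optimal offline budget is $\widetilde\Theta(SAH^3L/\epsilon^2)$.

**Structural analysis: why absolute variation matters.** The following calculation is informal; Appendix B.2 gives the proof.

Suppose one action lowers the value by $\Delta$. A second action appears to raise it by $\Delta$, but in about half the contexts it hides a probability of order $\Delta/H$ of ruin. An optimal policy avoids this risk, so the risk contributes nothing to the variance along an optimal trajectory. The learner must still spend about $H/\Delta$ calls per context to detect it. Estimating the marginal value of the state to accuracy $\eta$ requires about $\Delta^2/\eta^2$ contexts, and hence $H\Delta/\eta^2$ calls.

Proposition 1 limits the average jump $\Delta$ to order $L$. A random walk on a cycle with a sinusoidal value function attains this limit. If the policy must repeatedly decide whether to enter such states, its errors add up over the horizon. Taking $\eta=\epsilon/H$ gives $H^3L/\epsilon^2$ calls per state.

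## 6 Conclusion

Averaging out exogenous contexts removes all dependence on their number, but it does not restore the tabular rate. For policy extraction the additional cost is $\min\{S,\sqrt H\}$, up to logarithms that we have not optimized.

We have not settled BVE. Theorem 1 improves its upper bound, and it matches the lower bound of [14] on $n+m$ when $S$ and $A$ are bounded. By Corollary 3, any further polynomial improvement must estimate the value without producing a certificate. The full trade-off for much larger query budgets also remains open.

---

**Outline of appendix.** Appendix A proves Propositions 1–3. Appendix B proves Theorem 1, the two parts of Theorem 2, and Corollary 3.

## A Proofs for Section 4

### A.1 Concentration preliminaries

**Lemma 1.** Let $b\ge1/N$ and $\nu\le N^2$. Let $Z_1,\dots,Z_\nu$ be independent copies of $Z\in[-b,4H]$ with $|Z|\le4H$. With probability at least $1-\delta_0$,
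$$
\mathbb EZ-8\Big(\sqrt{\iota\,\mathbb EZ^2/\nu}+b\iota/\nu\Big)\le\operatorname{LCB}_b(Z_1,\dots,Z_\nu)\le\mathbb EZ .
$$

*Proof.* For each $\lambda$ in the grid, $\mathbb E\prod_i(1+\lambda Z_i)\le\exp(\nu\lambda\mathbb EZ)$. Markov's inequality gives the upper bound except with probability $(\iota+1)\exp(-\iota)$.

For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Apply Markov's inequality to $\prod_i(1+\lambda Z_i)^{-1}$ for one fixed grid point $\lambda$. Except with probability $\exp(-\iota)$,
$$
\operatorname{LCB}_b\ge\mathbb EZ-2\lambda\mathbb EZ^2-\frac{2\iota}{\nu\lambda}.
$$
Let $\lambda^*=\min\{1/(2b),\sqrt{\iota/(\nu\mathbb EZ^2)}\}$. The second entry is at least $1/(4HN)$, and the smallest grid point is at most $N^{-9}$. So the grid contains a point of $[\lambda^*/2,\lambda^*]$, and that point gives the lower bound. Finally, $(\iota+2)\exp(-\iota)\le2^{-\iota}$ because $\iota\ge10$. ∎

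### A.2 Proof of Proposition 1

Let $\xi=v(s')-v(s)$. Since $U-\xi=r-(1-\gamma)v(s')$, we have $|U-\xi|\le1$ and $\mathbb E[\xi\mid s]\ge-1-d(s)$. For any $\varphi\ge0$,
$$
\mathbb E\sum_t\gamma^t\big(\varphi(s_{t+1})-\varphi(s_t)\big)=(1-\gamma)\,\mathbb E\sum_t\gamma^t\varphi(s_{t+1})-\varphi(s_0)\le\max\varphi . \tag{2}
$$

Take $\varphi=v^2$ and use $\xi^2=v(s')^2-v(s)^2-2v(s)\xi$. The expected discounted sum of $\xi^2$ is at most $H^2+2H(H+\langle d\rangle_\pi)$. The first claim follows from $U^2\le2\xi^2+2$ and $H\ge2$.

Now let $d=0$. Cauchy–Schwarz gives $\langle w\rangle_\pi\le\sqrt7\,H\sqrt H$.

For the bound in terms of $S$, fix a start state and a state $y$. Let $o(y)$ be the expected discounted number of visits to $y$, and take $\varphi(s)=(v(s)-v(y))^+$. The expected increment of $\varphi$ at $y$ is $\mathbb E[\xi^+\mid y]$. At every other state it is at least $-1$, by Jensen's inequality. Hence (2) gives
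$$
o(y)\,\mathbb E[\xi^+\mid y]\le2H .
$$
Since $|\xi|=2\xi^+-\xi$, we have $w(y)\le2\mathbb E[\xi^+\mid y]+2$. Summing over $y$ gives $\langle w\rangle_\pi\le4HS+2H\le6HS$. ∎

### A.3 Proof of Proposition 2

The state $s$ is fixed, and we write $\rho=\rho(s)$.

*Step 1: one record.* Fix a $u$-certificate $v$, and let $U$ be its residual under the action $\pi^*(s,X)$. Put
$$
\alpha=\mathbb E[U\mid X],\qquad w_X=\mathbb E[|U|\mid X],\qquad\sigma_X^2=\mathbb E[U^2\mid X]\le Hw_X .
$$
Then $\mathbb E\alpha=T^{\pi^*}v(s)-v(s)$. Replacing $v$ by $v^*$ changes any residual by at most $u$, so
$$
\mathbb Ew_X\le w_*(s)+u,\qquad\mathbb E\sigma_X^2\le2\sigma_*^2(s)+2u^2 .
$$

Apply Lemma 1, conditionally on $X$, to every action and every dyadic prefix of the record. Outside an event of probability $A\iota\delta_0\le N^{-8}$, every prefix size $\nu$ satisfies
$$
\alpha-8\Big(\sqrt{\iota\sigma_X^2/\nu}+\tau_\nu\Big)\le G_\nu(v)\le\max_aq_v(s,X,a)-v(s)\le\alpha+u . \tag{3}
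$$
The last inequality holds because $\pi^*$ is greedy for $v^*$ and $0\le v^*-v\le u$. The exceptional event adds at most $4H^2N^{-8}$ to each moment below, which the constants absorb.

*Step 2: the anchor.* Use Step 1 with $v=v_0$, and write $\tau=\tau_\nu$. Suppose (3) holds and $\nu<M$.

- If $w_X\le\tau$ and $u\le\tau$, then $-17\tau\le G_\nu\le2\tau$. Hence $F_\nu=0$, and $|F_\nu-\alpha|\le w_X\le\sqrt{\tau w_X}$.
- Otherwise $\tau\le\sqrt{\tau w_X}+u$. Thresholding changes $G_\nu$ by at most $17\tau$, so $|F_\nu-\alpha|\le33(\sqrt{\tau w_X}+u)$.

For $\nu=M$, use (3) together with $\tau_M\le\iota$. In every case,
$$
|F_\nu-\alpha|\le C\big(\sqrt{\tau_\nu(w_X+\iota)}+u\big).
$$
Since $\nu\le M\le2H$, it follows that
$$
\nu\,\mathbb E(F_\nu-F_{\nu/2})^2\le C\iota^2H\big(w_*(s)+1+u^2\big)\le C\iota^2NL\rho^2 .
$$

By Lemma 1, each term of the anchor is at most its target mean and falls short by at most $C\iota^{3/2}\rho+C\iota H^2/N$. Also $H^2/N\le\sqrt{H/N}\le\rho$. There are at most $\iota$ terms, and their means telescope. So with probability at least $1-\iota\delta_0$,
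$$
\mathbb EG_M(v_0)-C\iota^{5/2}\rho\le\text{anchor}\le\mathbb EG_M(v_0). \tag{4}
$$

*Step 3: the shift.* Now let $v\ge v_0$ be a $u$-certificate. Then $0\le v-v_0\le u$, so residuals differ by at most $u$ and $|G_M(v)-G_M(v_0)|\le2u$. Clipping therefore has no effect. By Lemma 1, the shift is at most $\mathbb EG_M(v)-\mathbb EG_M(v_0)$. It falls short by at most $C\iota u\sqrt{H/N}\le C\iota\rho$.

*Step 4: the refinement.* Use Step 1 with this $v$. For $\nu\ge2M$, put
$$
Z_\nu=G_\nu-G_{\nu/2},\qquad Z'_\nu=\min\{G_\nu,\alpha\}-\min\{G_{\nu/2},\alpha\}.
$$
Then $0\le Z'_\nu\le Z_\nu$ and $Z'_\nu\le(\alpha-G_{\nu/2})^+$. By (3) and $\nu\tau_\nu^2\le H\iota^2$,
$$
\nu\,\mathbb E(Z'_\nu)^2\le C\big(\iota\,\mathbb E\sigma_X^2+H\iota^2\big)\le C\iota^2N\rho^2 .
$$

Apply Lemma 1 to both $Z_\nu$ and $Z_\nu'$. Because $\operatorname{LCB}$ is monotone, the term of size $\nu$ lies between $\mathbb EZ'_\nu-C\iota^{3/2}\rho$ and $\mathbb EZ_\nu$. In particular, its downward error depends only on the action of $\pi^*$.

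*Step 5: summation.* Steps 3 and 4 fail with probability at most $(2\iota+1)\delta_0\le1/10$. Suppose they and (4) hold, and let $\Sigma$ be the sum of the three parts. Telescoping and (3) give
$$
\Sigma\le\mathbb EG_N(v)\le Tv(s)-v(s)+1/N .
$$
Since $G_M+\sum_\nu Z'_\nu\ge\min\{G_N,\alpha\}$, they also give
$$
\Sigma\ge\mathbb E\min\{G_N,\alpha\}-C\iota^{5/2}\rho\ge T^{\pi^*}v(s)-v(s)-C\iota^{5/2}\rho .
$$
We have $v(s)\le Tv(s)\le H$ and $v(s)\in\Gamma$, and rounding loses at most $1/N\le\rho$. This proves (1). ∎

### A.4 Proof of Proposition 3

Our choice of $\iota$ ensures $J|\Gamma|\le2^\iota$.

*Case $S\le\sqrt H$.* For a fixed $v$, a median that is not central requires half the blocks to fall in one of two fixed tails, each of probability at most $1/10$. By Hoeffding's inequality this has probability at most $2\exp(-0.32B)$. There are at most $2^{\iota S}$ vectors, and $B\ge200S\iota$. A union bound finishes this case.

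*Case $S>\sqrt H$.* Condition on the outside randomness, and let $Y$ be the transcript of vectors and answers. A median has score at least $B/2$. So the probability that some answer has score below $B/3$ is at most $J|\Gamma|\exp(-\theta B/6)\le\delta_0$.

Changing one block changes each score by at most one. The log-likelihood ratio of the two transcript laws is thus a sum of $J$ increments in $[-2\theta,2\theta]$. Each increment has conditional mean at most $2\theta(\exp(2\theta)-1)\le8\theta^2$. By the Azuma–Hoeffding inequality, the sum exceeds $1$ with probability at most $\exp(-2\iota)$. Hence, if $Y'$ is the transcript after changing one block, every event $E$ satisfies
$$
\Pr(Y\in E)\le\exp(1)\Pr(Y'\in E)+\delta_0 . \tag{5}
$$

Let $p$ be the probability that some answer is not central. For the first such answer $y$, at vector $v$, one of the sets $\{D:f_s(v,D)\ge y\}$ and $\{D:f_s(v,D)\le y\}$ has probability at most $1/10$. Call it $\mathcal B(Y)$, and put $\mathcal B(Y)=\emptyset$ if all answers are central. The score bound gives
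$$
\frac1B\sum_i\Pr(D_i\in\mathcal B(Y))\ge\frac{p-\delta_0}{3}.
$$

Replace $D_i$ by an independent copy. The new transcript $Y'$ is independent of $D_i$ and has the law of $Y$. Applying (5) conditionally on all the blocks gives
$$
\Pr(D_i\in\mathcal B(Y))\le\exp(1)\,p/10+\delta_0 .
$$
The last two displays imply $p\le22\delta_0$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 1

*Step 1: one phase.* The zero vector is an $H$-certificate. Suppose a phase starts from a $u$-certificate $v_0$.

Fix $s$. Condition on the past, on all anchors, and on the blocks and coins of the other states. The iterates are then determined by the earlier answers at $s$, so Proposition 3 applies. Except with probability $S(\iota+22)\delta_0$, all anchors satisfy Proposition 2 and all answers are central.

On this event, induction on $j$ using (1) gives
$$
v_j\le v_{j+1}\le Tv_j\le Tv_{j+1},\qquad v_{j+1}\ge T^{\pi^*}v_j-e .
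$$
Thus every $v_j$ is a $u$-certificate, and
$$
\|v^*-v_J\|_\infty\le\gamma^Ju+\langle e\rangle_{\pi^*}.
$$

By Cauchy–Schwarz and Proposition 1,
$$
\langle\rho\rangle_{\pi^*}\le\sqrt{\frac{H\big(7H^2+6H^2+H^2(1+u^2)\big)}{N}}\le4(1+u)\sqrt{H^3/N}.
$$
For large $C_1$ this gives $\langle e\rangle_{\pi^*}\le\epsilon(1+u)/20\le u/4$, where we used $\epsilon\le\min\{1,4u\}$. Also $\gamma^J\le\exp(-2)<1/4$. Hence $v_J$ is a $(u/2)$-certificate.

There are at most $\iota$ phases, so the total failure probability is at most $\delta/2$. The number of calls is $O(\iota^2SAN(L+B))=O(\iota^9SAH^3L/\epsilon^2)$.

*Step 2: BPE queries.* Condition on the output $v$ being an $(\epsilon/4)$-certificate. Let
$$
\operatorname{loss}(s,x)=\max_aq_v(s,x,a)-q_v(s,x,\hat\pi(s,x))\in[0,H].
$$
Call a pair *good* if Lemma 1 holds for $-U$ at all of its actions. A pair fails to be good with probability at most $A\delta_0$. At a good pair, optimism gives
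$$
\operatorname{loss}(s,x)\le8\Big(\sqrt{\iota\,\mathbb E[U^2\mid s,x,\hat\pi(s,x)]/N}+H\iota/N\Big). \tag{6}
$$

By Markov's inequality, except with probability $SAN\delta_0$, the contexts that are not good have $\mu$-mass at most $1/N$ at every state. We also require the fixed starting pair to be good. Together these requirements fail with probability at most $\delta/2$.

Put $d(s)=\mathbb E\operatorname{loss}(s,X)$. Then $v\le Tv=T^{\hat\pi}v+d$, and so $v-v^{\hat\pi}\le\langle d\rangle_{\hat\pi}$. Average (6) over the context and apply Proposition 1 to $(v,\hat\pi)$:
$$
\langle d\rangle_{\hat\pi}\le8\sqrt{\frac{\iota H\big(7H^2+4H\langle d\rangle_{\hat\pi}\big)}{N}}+\frac{9\iota H^2}{N}
\le\frac{8\epsilon}{\sqrt{C_1}}\big(3+\langle d\rangle_{\hat\pi}\big)+\frac{9\epsilon}{C_1}.
$$
For large $C_1$ this yields $\langle d\rangle_{\hat\pi}\le\epsilon/4$. At the starting pair, (6) and $|U|\le H$ give $\operatorname{loss}(s,x)\le\epsilon/4$. Therefore
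$$
V^*(s,x)-V^{\hat\pi}(s,x)\le\|v^*-v\|_\infty+\operatorname{loss}(s,x)+\langle d\rangle_{\hat\pi}\le\epsilon .
$$

*Step 3: BVE queries.* By Hoeffding's inequality, all $A$ empirical values are within $\epsilon/2$ of $q_v(s,x,a)$, except with probability $2A\exp(-\iota)\le\delta/2$. Since $|q_v-q_{v^*}|\le\epsilon/4$, the answer is $\epsilon$-accurate. ∎

### B.2 Proof of Theorem 2(a)

*Step 1: the cycle.* Let $\ell$ be the largest multiple of $4$ with $\ell\le\min\{(S-1)/3,\sqrt H\}$. Then $\ell\ge\max\{4,L/8\}$. Put
$$
K=\lfloor(S-1)/\ell\rfloor-2\ge1,\qquad\kappa=\ell/H,\qquad\eta=40\epsilon/H .
$$
Choose $c$ small enough that $H\eta\le\ell/10^4$. For each *level* $k\in\mathbb Z_\ell$, define
$$
h_k=\frac H2+\frac{\ell^2}{100}\sin\frac{2\pi k}{\ell}\in[0.49H,\,0.51H],\qquad\Delta_k=|h_{k+1}-h_{k-1}| .
$$

Call $k$ *active* if $|\cos(2\pi k/\ell)|\ge1/\sqrt2$. One of $k$ and $k+\ell/4$ is always active, so at least half the levels are. From $4/\ell\le\sin(2\pi/\ell)\le2\pi/\ell$ we obtain
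$$
\ell/20\le\Delta_k\le\ell/7\qquad\text{for active }k. \tag{7}
$$
For active $k$, let $k^+$ and $k^-$ be its neighbors with the larger and the smaller value of $h$.

*Step 2: the instances.* Contexts are uniform on $[K]\times[R]$, with $R$ large. Write $i(x)$ for the first coordinate. Actions are $0,\dots,A-1$.

Each level has a *hub* and a *neutral* state. Each active level also has $K$ *gambles* $g=(k,i)$. All remaining states, of which there is at least one, are absorbing with reward zero. The set $\mathcal G$ of gambles satisfies $|\mathcal G|\ge\ell K/2\ge S/13$.

Each triple $(g,x,a)$ with $a\ge1$ carries a hidden label, *safe* or *unsafe*. The transitions are as follows.

- At hub $k$, action $0$ leads to the neutral state of level $k$. The other actions lead to gamble $(k,i(x))$ if $k$ is active, and to the neutral state otherwise.
- The neutral state leads to hub $k-1$ or hub $k+1$ with equal probability.
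- At a gamble, action $0$ leads to hub $k^-$, and a safe action leads to hub $k^+$. An unsafe action leads to a fixed absorbing state with probability $\kappa$, and to hub $k^+$ otherwise.

The reward at hub $k$ is $(1-\gamma)h_k$. At the other states of level $k$ it is $h_k-\gamma(h_{k-1}+h_{k+1})/2$. Both lie in $[0,1]$, because $|h_k-(h_{k-1}+h_{k+1})/2|\le2\pi^2/100<0.2$.

Draw independent uniform signs $\omega_g\in\{\pm1\}$. Given the signs, draw the labels independently. A label at $g=(k,i)$ is safe with probability $\vartheta_{k,\omega_g}$, where
$$
1-(1-\vartheta_{k,\pm})^{A-1}=\tfrac12\pm\eta/\Delta_k\in[\tfrac14,\tfrac34]. \tag{8}
$$

Let $p_g$ be the fraction of contexts that have a safe action at $g$, and put $t_g=\Delta_k(p_g-1/2)$. For large $R$, the event
$$
\mathcal E=\{|t_g-\omega_g\eta|\le\eta/100\text{ for all }g\}
$$
has probability at least $0.99$. Steps 3 and 4 are carried out on $\mathcal E$.

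*Step 3: only hub decisions matter.* Call a policy *careful* if at each gamble it takes a safe action when one exists, and action $0$ otherwise. Let $h$ equal $h_k$ on all states of level $k$, and zero on absorbing states.

For careful $\pi$, the vector $T^\pi h-h$ equals $\gamma t_g$ at gamble $g$ and vanishes elsewhere. Hence $\|v^\pi-h\|_\infty\le1.01H\eta\le\ell/1000$. By (7), the hub values satisfy
$$
0<v^\pi(k^+)-v^\pi(k^-)<\ell/6<\kappa\,v^\pi(k^+).
$$
So a careful policy is greedy for its own value at every gamble.

Let $\bar\pi$ be a careful policy that agrees with the learner's $\hat\pi$ outside the gambles. Then $T^{\hat\pi}v^{\bar\pi}\le v^{\bar\pi}$, and it follows that $V^{\hat\pi}\le V^{\bar\pi}$.

*Step 4: the cost of wrong decisions.* For a careful $\pi$ and $g=(k,i)$, let $z_g^\pi$ be the fraction of contexts with $i(x)=i$ in which $\pi$ enters $g$ from hub $k$. Put $\phi^\pi(k)=K^{-1}\sum_iz^\pi_{k,i}t_{k,i}$, with $\phi^\pi(k)=0$ at inactive levels. If $k_0,k_1,\dots$ are the successive hubs, then
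$$
v^\pi(k_0)-h_{k_0}=\sum_{j\ge0}\gamma^{2j+2}\,\mathbb E\phi^\pi(k_j).
$$

At an active level, the hub chain moves to $k^+$ with probability $1/2+\phi^\pi(k)/\Delta_k$. This is within $20.2\eta/\ell$ of $1/2$. The symmetric walk preserves the uniform law. So for uniform $k_0$, the law of $k_j$ is within $20.2j\eta/\ell$ of uniform in total variation.

Let $W=\gamma^2/(1-\gamma^2)\in[0.45H,0.5H]$. Since $|\phi^\pi|\le1.01\eta$ and $\sum_jj\gamma^{2j+2}=W^2$,
$$
\Big|\frac1\ell\sum_k\big(v^\pi(k)-h_k-W\phi^\pi(k)\big)\Big|\le\frac{41W^2\eta^2}{\ell}\le0.005\,W\eta . \tag{9}
$$

Let $\pi^\circ$ be a careful policy that enters $g$ exactly when $\omega_g=1$. Define
$$
\operatorname{err}=\frac1{|\mathcal G|}\sum_g\big|z_g^{\bar\pi}-\mathbb I\{\omega_g=1\}\big|,\qquad Y=V^{\pi^\circ}(k,x)-V^{\bar\pi}(k,x),
$$
where $(k,x)$ is an independent uniform pair of a hub and a context. By (9) and $|\mathcal G|\ge\ell K/2$, the average of $Y$ over $(k,x)$ is at least $W\eta(0.495\operatorname{err}-0.01)$.

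Suppose that $\mathbb E\operatorname{err}\ge0.4$. Then $\mathbb E[\operatorname{err}\,\mathbb I_{\mathcal E}]\ge0.39$, and so
$$
\mathbb E[Y\,\mathbb I_{\mathcal E}]\ge0.18\,W\eta .
$$
On the other hand, both values in $Y$ are within $1.01W\eta$ of $h_k$, and $Y\le V^*-V^{\hat\pi}$ by Step 3. The BPE guarantee and $W\eta\ge18\epsilon$ therefore give
$$
\mathbb E[Y\,\mathbb I_{\mathcal E}]\le\epsilon+2.02\,W\eta/20<0.16\,W\eta .
$$
This is a contradiction. Hence
$$
\mathbb E\operatorname{err}<0.4 . \tag{10}
$$

*Step 5: information.* Strengthen the simulator as follows. A call at $(g,x,a)$ with $a\ge1$ flips a visible coin with heads probability $\kappa$. Heads reveals the label, and tails reveals nothing. This determines a valid successor: absorption on heads with an unsafe label, and hub $k^+$ otherwise.

As a function of the right side of (8), $\vartheta$ has derivative at most $4/(A-1)$. Also $\vartheta\ge1/(4(A-1))$ and $1-\vartheta\ge1/4$. Bounding the Bernoulli divergence by the chi-square divergence and using (7),
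$$
\operatorname{kl}(\vartheta_{k,+},\vartheta_{k,-})\le C\eta^2/(A\ell^2).
$$

Fix $g=(k,i)$ and a context $x$ with $i(x)=i$. Let $Q^\pm_{g,x}$ be the law of the offline phase together with the query at hub $k$ and context $x$, given $\omega_g=\pm1$. Only a newly revealed label of $g$ has different conditional laws under the two signs. If $n_g$ counts the offline calls at $g$, the chain rule gives
$$
\operatorname{KL}(Q^+_{g,x}\,\|\,Q^-_{g,x})\le\frac{C\kappa\eta^2}{A\ell^2}\big(\mathbb E[n_g\mid\omega_g=1]+m\big)\le\frac{C\epsilon^2}{AH^3\ell}\big(2\mathbb En_g+m\big).
$$

The decision at this query is wrong with probability at least $(1-\operatorname{TV}(Q^+_{g,x},Q^-_{g,x}))/2$. Average over $g$ and $x$, and apply the inequalities of Pinsker and Jensen:
$$
\mathbb E\operatorname{err}\ge\frac12-C\sqrt{\frac{\epsilon^2}{AH^3\ell}\Big(\frac{2n}{|\mathcal G|}+m\Big)} .
$$
Together with (10), $|\mathcal G|\ge S/13$ and $\ell\ge L/8$, this proves (a). ∎

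### B.3 Proof of Theorem 2(b)

This extends the two-action bound of [14] by a standard best-arm argument.

Use one live state with reward $1$, and make the other states absorbing with reward $0$. Take at least $20n$ equally likely contexts. Let $\zeta=25\epsilon/H$, which is at most $1/2$ for small $c$. Each context has an independent uniform best action, with absorption probability $(1-\zeta)/H$. The other actions have absorption probability $1/H$.

Suppose a policy misses the best action in a fraction $f$ of contexts. Its marginal value at the live state is
$$
v^\pi=\big(1-\gamma+\gamma(1-\zeta+\zeta f)/H\big)^{-1}\ge H/2 .
$$
At every live pair its loss is therefore at least
$$
\gamma^2(v^*-v^\pi)\ge\gamma^3\zeta fH/4\ge5\epsilon f .
$$

The offline phase samples transitions in at most $1/20$ of the contexts. In any other context, the best action is still uniform given the offline data. Compare such a query with the null model in which all actions of that context have absorption probability $1/H$. A call to the best action contributes divergence at most $4\zeta^2/H$. By Pinsker's inequality, averaged over the best action, the query succeeds with probability at most
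$$
1/A+\sqrt{2m\zeta^2/(AH)} .
$$

If $m\le AH/(800\zeta^2)$, this gives $\mathbb Ef\ge0.4$, and so $\Pr(f>1/5)\ge1/4$. That contradicts the BPE guarantee. ∎

### B.4 Proof of Corollary 3

The claims about $n/S+m$ and $m$ follow from Theorems 1 and 2. Theorem 1 also gives the upper bound for certificates.

For the lower bound, let $v$ be an $\epsilon$-certificate and let $\pi$ be greedy for $v$. Then $v\le T^\pi v$, so $v^\pi\ge v$ and $V^\pi\ge V^*-\epsilon$. In the instances of Appendix B.2 the hub transitions are known, so the hub decisions of $\pi$ require no further calls. That proof uses the query budget only at hubs. It therefore applies with $m=0$ and gives $n\ge cSAH^3L/\epsilon^2$. ∎
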